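\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}
\def\cQ{\mathcal{Q}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\la{\lessapprox}
\def\negl{\mathrm{negl}}
\def\dist{\operatorname{dist}}

\title{Quadratic Slices Are Almost Universal among Smooth Nondegenerate\\ Generalized Sliced 1-Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized sliced distances compare two distributions through their images under random nonlinear functions. We determine, up to arbitrarily small losses in the exponents, how much smooth nonlinearity can add to the averaged sliced 1-Wasserstein distance on a compact subset of $\R^d$, $d\ge2$. Let $\zeta_V$ be the distance obtained from random quadratic polynomials. Let $\zeta_\cF$ be the one obtained from any smooth family whose mixed Hessian has full rank and whose parameter has a bounded, compactly supported density. We prove that $\zeta_\cF\le C_\epsilon\zeta_V^{1-\epsilon}$ for every pair of distributions and every $\epsilon\in(0,1)$. We also prove that $W_1\le C_\alpha\zeta_V^{\alpha}$ for every $0<\alpha<2/(d+1)$. On a ball, the sharp exponent is $1/d$ for averaged linear slices and $2/(d+2)$ for the best linear slice, and we show that no average over $1$-Lipschitz slices can exceed $2/(d+1)$. The main step is an $L^1$ lower bound for the Radon transform over quadratic graphs, which builds on the square function estimate of Guth, Wang and Zhang.
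\end{abstract}

\section{Introduction}

Slicing replaces the comparison of two distributions on $\R^d$ by many comparisons on the line. The resulting distances are cheap to evaluate and have good sample complexity \cite{rabin,nadjahi}, but they are much weaker than the Wasserstein distance. Kolouri et al.\ \cite{gsw} proposed to strengthen them by replacing linear projections with nonlinear defining functions. Kolouri, Nadjahi, \c{S}im\c{s}ekli and Shahrampour \cite{gspm} developed this into the Generalized Sliced Probability Metrics (GSPMs), and compared linear with polynomial slices experimentally. Two questions underlie this line of work. Do nonlinear slices give a provably stronger distance? If they do, which slices should one use?

For linear slices, the loss relative to the Wasserstein distance is now understood. On a ball, Bonnotte \cite{bonnotte} bounded $W_1$ by the sliced distance to the power $1/(d+1)$, and Carlier, Figalli, M\'erigot and Wang \cite{cfmw} found the sharp power $1/d$. For the max-sliced distance, Bobkov and G\"otze \cite{bg} obtained the power $2/(d+2)$, which Niles-Weed and Shkrob \cite{nws} showed to be sharp. Zighem \cite{zighem} settled all finite Wasserstein orders. A different approach chooses a nonlinear slice from the two measures being compared \cite{sandwich}. We know of no earlier result that improves the linear exponents with a fixed family of polynomial slices.

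In this paper, we answer both questions for the GSPM that averages the 1-Wasserstein distances of the slices. Quadratic slices raise the exponent to any value below $2/(d+1)$, and no average over $1$-Lipschitz slices goes above that value. Our main result is stronger than such a worst-case statement. It says that on \emph{every} pair of compactly supported distributions, quadratic slices detect as much as any given smooth nondegenerate family, up to a constant and an arbitrarily small loss in the exponent. This covers circular slices, polynomials of any degree, and smooth random networks with a linear skip connection.

These are $L^1$ statements, and Plancherel's theorem does not give them. We decompose the difference of the two measures into wave packets and introduce a quantity that measures how efficiently the packets can be covered by balls in phase space. Every smooth nondegenerate family is bounded above by this quantity. The main work is to show that quadratic slices are bounded below by it. The packets and balls are those of the theory of Fourier integral operators \cite{cf,smith,hpr}, and our $L^4$ estimate uses both the theorem and the wave envelope argument of Guth, Wang and Zhang \cite{gwz}. The new ingredient is a multiscale construction of test functions, which converts the $L^4$ upper bound into an $L^1$ lower bound.

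\section{Preliminaries}

Throughout, $d\geq2$, the set $\cX$ is a compact subset of the closed unit ball of $\R^d$, and $\mu,\nu$ are probability measures on $\cX$. A \emph{slicing family} $\cF$ consists of real functions $f_\theta$, jointly measurable in $(x,\theta)$, and a probability measure $\pi$ on the parameter set $\Omega_\theta$. Given a metric $\xi$ between distributions on $\R$ and $r\ge1$, the GSPM of \cite{gspm} is
\[
\zeta_{\cF,\xi,r}(\mu,\nu)=\Big(\int_{\Omega_\theta}\xi^r(f_{\theta\#}\mu,f_{\theta\#}\nu)\,d\pi(\theta)\Big)^{1/r}.
\]
The Max-GSPM takes the supremum over $\theta$ instead. We write $\zeta_\cF$ for the case $\xi=W_1$, $r=1$. By the formula for $W_1$ on the line,
\begin{equation}\label{eq:cdf}
\zeta_\cF(\mu,\nu)=\int_{\Omega_\theta}\int_\R\big|(\mu-\nu)\{f_\theta\le t\}\big|\,dt\,d\pi(\theta).
\end{equation}

{\bf Linear spaces of slices:} Let $V$ be a finite-dimensional space of smooth functions on $\R^d$, with a Euclidean norm. We write $\zeta_V$ for \eqref{eq:cdf} when the slice is uniform on the unit sphere of $V$. The quantity $W_1(f_\#\mu,f_\#\nu)$ is homogeneous of degree one in $f$. Hence another norm, a Gaussian slice, or a slice uniform on the unit ball changes $\zeta_V$ by at most a constant factor.

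\section{Universality of Quadratic Slices}

The first two conditions below describe the competing family $\cF$. They are versions of the smoothness and mixed Hessian requirements on defining functions in \cite{gsw,gspm}, for any number of parameters. Injectivity is not assumed.

\begin{condition}\label{c1}
The set $\Omega_\theta\subset\R^k$ is compact, $\pi$ has a bounded Lebesgue density, and $(x,\theta)\mapsto f_\theta(x)$ is $C^\infty$ on a neighborhood of $\cX\times\Omega_\theta$.
\end{condition}

\begin{condition}\label{c2}
The $d\times k$ matrix $\nabla_x\nabla_\theta f_\theta(x)$ has rank $d$ on $\cX\times\Omega_\theta$.
\end{condition}

\begin{condition}\label{c3}
$V$ is a finite-dimensional space of smooth functions on $\R^d$ that contains $x_i$ and $x_ix_j$ for all $i,j$.
\end{condition}

Our main result compares any two such families.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c3}, for every $\epsilon\in(0,1)$ there is $C=C(\cX,\cF,V,\epsilon)$ such that all probability measures $\mu,\nu$ on $\cX$ satisfy
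\[
\zeta_\cF(\mu,\nu)\le C\,\zeta_V(\mu,\nu)^{1-\epsilon}.
\]
\end{theorem}

All proofs are in the supplementary material. No regularity of $\mu$ or $\nu$ is needed.

Some nondegeneracy of $\cF$ is necessary. Suppose that $\mu-\nu$ is a smooth bump multiplied by $\sin(\lambda x_1)$. The single slice $x_1$ sees a distance of order $\lambda^{-1}$, while estimate \eqref{eq:L2} below gives $\zeta_V\lesssim\lambda^{-(d+1)/2+\epsilon}$. The same example shows that $\zeta_\cF$ cannot be replaced by a Max-GSPM in Theorem~\ref{thm:main}.

\section{GSPMs and Wasserstein Distances}

The next result measures the strength of $\zeta_V$. Here $\|g\|_{C^s}$ is the H\"older norm of order $s$ on $\R^d$.

\begin{theorem}\label{thm:holder}
Assume Condition~\ref{c3}. For every $s>(d+1)/2$ there is $C$ such that, for all $\mu,\nu$ on $\cX$ and all $g\in C^s$,
\begin{equation}\label{eq:ipm}
\Big|\int g\,d(\mu-\nu)\Big|\le C\|g\|_{C^s}\,\zeta_V(\mu,\nu).
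\end{equation}
Moreover, if $1\le p<\infty$, $0<\alpha<2/(d+1)$ and $\alpha\le1/p$, then there is $C$ such that, for all $\mu,\nu$ on $\cX$,
\[
W_p(\mu,\nu)\le C\,\zeta_V(\mu,\nu)^\alpha.
\]
\end{theorem}

The same bounds hold for the GSPMs over $V$ with any Wasserstein base metric and any $r\ge1$, and for their max versions, since these dominate $\zeta_V$. The restriction $\alpha\le1/p$ is necessary for $\zeta_V$, as one sees by moving a small mass between two fixed points. The other threshold cannot be improved by changing the slices.

\begin{theorem}\label{thm:barrier}
Suppose that $\cX$ has nonempty interior. Let $\cF$ be any slicing family of $1$-Lipschitz functions, and let $1\le r<\infty$. There are $c,C>0$ such that, for every integer $\lambda\ge2$, some $\mu,\nu$ on $\cX$ satisfy
\[
W_1(\mu,\nu)\ge c\lambda^{-1},\qquad \zeta_\cF(\mu,\nu)\le\zeta_{\cF,W_2,r}(\mu,\nu)\le C\lambda^{-(d+1)/2}.
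\]
If the covering numbers of $\cF$ in the supremum norm grow at most polynomially, the same holds for the Max-GSPM with $\xi=W_2$, with an extra factor $\sqrt{\log\lambda}$ in the upper bound.
\end{theorem}

Table~\ref{tab} collects the exponents. We now apply the theorems to the usual defining functions.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Slices, with $\xi=W_1$ & Exponent & Source\\
\midrule
Linear, averaged & $1/d$ & \cite{cfmw,zighem}\\
Linear, maximized & $2/(d+2)$ & \cite{bg,nws}\\
Homogeneous polynomials of odd degree, averaged & at most $2/(d+2)$ & Proposition~\ref{prop:hom}\\
Polynomials of degree at most $m$, $m\ge2$, averaged & $2/(d+1)$ & Theorems~\ref{thm:holder} and \ref{thm:barrier}\\
Any $1$-Lipschitz family, averaged & at most $2/(d+1)$ & Theorem~\ref{thm:barrier}\\
\bottomrule
\end{tabular}
\caption{The supremum of the $\alpha$ for which $W_1\le C\zeta^\alpha$ holds on the unit ball.}\label{tab}
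\end{table}

\subsection{First example: linear and circular slices}

Linear slices satisfy Conditions~\ref{c1} and \ref{c2} when $\theta$ ranges over a ball. So do the circular slices $\|x-R\theta\|$ with $\|\theta\|=1$ and $R>1$, once they are extended homogeneously to $1\le\|\theta\|\le2$. Indeed, the direction from $R\theta$ to a point inside the sphere is a local diffeomorphism of the unit vector $\theta$. These extensions only multiply \eqref{eq:cdf} by a constant. Thus Theorem~\ref{thm:main} applies to both families. For linear slices the reverse comparison fails by a power, according to Table~\ref{tab}.

\subsection{Second example: polynomial slices}

Let $V_m$ be the space of polynomials of degree at most $m\ge2$. With the uniform law on its unit ball, it satisfies all three conditions. Therefore
\[
\zeta_{V_m}\le C\zeta_{V_2}^{1-\epsilon}\qquad\text{and}\qquad\zeta_{V_2}\le C\zeta_{V_m}^{1-\epsilon}.
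\]
Passing from degree one to degree two gains a power, and no further degree does. The polynomial slices in \cite{gsw,gspm} are homogeneous of odd degree. Leaving out the lower-order terms has a cost that no choice of degree repairs.

\begin{proposition}\label{prop:hom}
Suppose that $\cX$ has nonempty interior, and let $U$ be the space of homogeneous polynomials of a fixed odd degree. If $W_1\le C\zeta_U^\alpha$ for all $\mu,\nu$ on $\cX$, then $\alpha\le2/(d+2)$.
\end{proposition}

\subsection{Third example: networks and changes of coordinates}

Conditions~\ref{c1} and \ref{c2} hold for $f_\theta=\langle\theta,\Phi\rangle$, with $\theta$ uniform on a ball, whenever the feature map $\Phi$ is a smooth immersion. They also hold for a network with smooth activations and a linear skip connection, if all its weights have a bounded joint density with compact support. Quadratic slices dominate all of these in the sense of Theorem~\ref{thm:main}. Applying the theorem to the slices $f\circ\Psi$, $f\in V$, we also get
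\[
\zeta_V(\Psi_\#\mu,\Psi_\#\nu)\le C\zeta_V(\mu,\nu)^{1-\epsilon}
\]
for every smooth diffeomorphism $\Psi$ of $\R^d$. So the quadratic sliced distance is almost independent of the coordinates that define it.

\section{Conclusion}

Among averaged sliced 1-Wasserstein distances with smooth nondegenerate slices, the quadratic one is the strongest, up to an arbitrarily small power. It also reaches every Wasserstein exponent below $2/(d+1)$, which is the limit for averages over Lipschitz slices. We have not determined whether the small losses can be removed. Our constants are not explicit and depend on the dimension and on the families. Theorem~\ref{thm:main} makes no claim about other base metrics, about slices fitted to the data, or about Monte Carlo approximations of \eqref{eq:cdf}.

\begin{thebibliography}{99}\small
\bibitem{bg} S.~Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.
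\bibitem{bonnotte} N.~Bonnotte. \emph{Unidimensional and evolution methods for optimal transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.
\bibitem{cfmw} G.~Carlier, A.~Figalli, Q.~M\'erigot and Y.~Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.
\bibitem{cf} A.~C\'ordoba and C.~Fefferman. Wave packets and Fourier integral operators. \emph{Comm.\ Partial Differential Equations} 3, 1978.
\bibitem{sandwich} R.~D\'iaz Mart\'in, X.~Liu, M.~Thorpe and S.~Kolouri. Sandwich slice: optimal transport potentials are optimal generalized slicers. arXiv:2609.05700, 2026.
\bibitem{gwz} L.~Guth, H.~Wang and R.~Zhang. A sharp square function estimate for the cone in $\R^3$. \emph{Ann.\ of Math.} 192, 2020.
\bibitem{hpr} A.~Hassell, P.~Portal and J.~Rozendaal. Off-singularity bounds and Hardy spaces for Fourier integral operators. \emph{Trans.\ Amer.\ Math.\ Soc.} 373, 2020.
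\bibitem{hormander} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark.\ Mat.} 11, 1973.
\bibitem{gsw} S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli, R.~Badeau and G.~Rohde. Generalized sliced Wasserstein distances. \emph{NeurIPS}, 2019.
\bibitem{gspm} S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli and S.~Shahrampour. Generalized sliced distances for probability distributions. arXiv:2002.12537, 2020.
\bibitem{nadjahi} K.~Nadjahi, A.~Durmus, L.~Chizat, S.~Kolouri, S.~Shahrampour and U.~\c{S}im\c{s}ekli. Statistical and topological properties of sliced probability divergences. \emph{NeurIPS}, 2020.
\bibitem{nws} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim.\ Calc.\ Var.} 24, 2018.
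\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.\ Probab.} 22, 1994.
\bibitem{rabin} J.~Rabin, G.~Peyr\'e, J.~Delon and M.~Bernot. Wasserstein barycenter and its application to texture mixing. \emph{SSVM}, 2011.
\bibitem{smith} H.~Smith. A Hardy space for Fourier integral operators. \emph{J.\ Geom.\ Anal.} 8, 1998.
\bibitem{zighem} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.
\end{thebibliography}

\clearpage
\section*{Supplementary Material}

We use two results from harmonic analysis. The \emph{spectrum} of a function is the support of its Fourier transform.

\begin{lemma}[Theorem 1.1 in \cite{gwz}]\label{lem:gwz}
Let $R,C_0\ge1$. For integers $|j|\le C_0R^{1/2}$, let $F_j$ be a Schwartz function on $\R^3$ with spectrum in the $C_0/R$-neighborhood of
\[
\{t(1,x,x^2/2):\ 1/8\le t\le8,\ |x-jR^{-1/2}|\le C_0R^{-1/2}\}.
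\]
Then $\|\sum_jF_j\|_4\le C_{\epsilon,C_0}R^\epsilon\|(\sum_j|F_j|^2)^{1/2}\|_4$ for every $\epsilon>0$.
\end{lemma}

The theorem is stated in \cite{gwz} for the truncated circular cone. The form above follows by a linear change of variables, a finite smooth partition in the radial variable, a change of $R$ by a constant factor, and a splitting of the indices into boundedly many residue classes.

\begin{lemma}[H\"ormander \cite{hormander}]\label{lem:hor}
Assume Conditions~\ref{c1} and \ref{c2}, and let $\chi$ be smooth and supported in a small enough neighborhood of $\cX$. Then, for all $\tau\in\R$ and $g\in L^2(\R^d)$,
\[
\int\Big|\int e^{i\tau f_\theta}\chi g\Big|^2d\pi(\theta)\le C(1+|\tau|)^{-d}\|g\|_2^2.
\]
\end{lemma}

The original statement has $k=d$. For $k>d$, localize and freeze $k-d$ coordinates of $\theta$.

\subsection*{A. Wave packets}

{\bf Conventions:} Put $n=d-1$ and write points of $\R^d$ as $(x,y)\in\R^n\times\R$. Fix a small $\epsilon>0$, let $\lambda$ be sufficiently large, and set
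\[
\rho=\lambda^{-1/2},\qquad L=\lambda^\epsilon.
\]
The constants in $\lesssim$ do not depend on $\lambda,\mu,\nu$. We write $a\la b$ if $a\lesssim L^Cb$, where $C$ depends only on $d$ and $\dim V$. A number is \emph{negligible}, written $\negl$, if it is $O(\lambda^{-N})$ for every $N$. A function is negligible on a set if it is $O(\lambda^{-N}(1+|\cdot|)^{-N})$ there for every $N$. Negligible terms will only be multiplied by factors bounded by a power of $\lambda$.

In Sections A--E, $h$ is a Schwartz function on $\R^d$ such that
\begin{equation}\label{eq:h}
\begin{gathered}
\text{its spectrum lies in }\{|k_x|\le C\lambda,\ \lambda/4\le k_y\le4\lambda\},\\
|h|\lesssim\lambda^C,\quad\text{and $h$ is negligible outside the ball of radius }3.
\end{gathered}
\end{equation}

{\bf The transform:} Let $\cQ$ be the space of polynomials $q(x)=c+b\cdot x+\frac12x^\top Ax$ on $\R^n$, with $A$ symmetric and with Lebesgue measure $dq=dA\,db\,dc$. Define
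\[
Sg(q)=\rho^{-n}\int g(x,q(x))\,dx.
\]
Consider Schwartz functions of the form $g(x,y)=\int_{1/8}^8\tilde g(x,t)e^{i\lambda ty}dt$. For each fixed $A$, Plancherel's theorem in $c$ and then in $b$ gives
\begin{equation}\label{eq:planch}
\iint Sg\,\overline{Sg'}\,db\,dc=\frac{(2\pi)^{n+1}}{\lambda}\iint\tilde g\,\overline{\tilde g'}\,t^{-n}dx\,dt=:[g,g'].
\end{equation}
In particular $[g,g]\asymp\|g\|_2^2$.

{\bf The packets:} Choose a real $\psi\in C_c^\infty(\R^n)$ supported in the unit ball, with $\|\psi\|_2=(2\pi)^{-n-1}$. Choose a real $\beta\in C_c^\infty((1/8,8))$ equal to $t^n$ on $[1/4,4]$, and put $\eta(s)=\int\beta(t)e^{its}dt$. For a point $z=(x,v,y)$ of the phase space $\R^n\times\R^n\times\R$, let
\[
\varphi_z(x',y')=\psi\big((x'-x)/\rho\big)\,\eta\big(\lambda(y'-y-v\cdot(x'-x))\big).
\]
This packet lives on a plate of width $\rho$ and thickness $\rho^2$, through $(x,y)$ and with slope $v$. The coordinates of $z'$ or $z_0$ will carry the same prime or subscript. Applying Plancherel's theorem in $y$ and $v$ and then integrating in $x$, we find
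\begin{equation}\label{eq:frame}
\int[g,\varphi_z]\,\overline{[g',\varphi_z]}\,dz=\rho^{3n+4}\,\frac{(2\pi)^{n+1}}{\lambda}\iint\tilde g\,\overline{\tilde g'}\,\beta^2t^{-3n}dx\,dt.
\end{equation}
For $g=h$ the right side equals $\rho^{3n+4}[h,g']$. For measurable $Y$, define
\[
a(z)=\rho^{-n-2}[h,\varphi_z],\qquad dm=\rho^{-n}|a|^2dz,\qquad h_Y=\rho^{-2n-2}\int_Ya(z)\varphi_z\,dz.
\]
By \eqref{eq:frame} and duality,
\begin{equation}\label{eq:hY}
h=h_{\R^{2n+1}},\qquad[h,h_Y]=m(Y),\qquad\|h_Y\|_2^2\lesssim m(Y).
\end{equation}
The function $a$ is negligible outside a fixed compact set $Z$. For large $|v|$, this holds because $\hat\varphi_z$ contains the factor $\hat\psi(\rho(k_x+k_yv))$ and $|k_x+k_yv|\gtrsim\lambda|v|$ on the spectrum of $h$. For $|x|+|y|\gg1+|v|$, it follows from the spatial decay in \eqref{eq:h}. Hence $\|h-h_Z\|_1$ and $\|S(h-h_Z)\|_\infty$ are negligible.

Fix a real Schwartz function $w(A)$ with compact spectrum and $\int w^2=1$. Put $u=wSh$ and $u_Y=wSh_Y$ for $Y\subset Z$. By \eqref{eq:planch} and \eqref{eq:hY},
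\begin{equation}\label{eq:uY}
\langle u,u_Y\rangle=m(Y),\qquad\|u_Y\|_2^2\lesssim m(Y)\qquad\text{in }L^2(\cQ).
\end{equation}

{\bf Planks:} The \emph{plank} of $z$ is the set of graphs nearly tangent to its packet:
\[
T(z)=\{q:\ |A|\le L,\ |\nabla q(x)-v|\le L\rho,\ |q(x)-y|\le L\rho^2\}.
\]
Define $T^+(z)$ in the same way with $L^2$ in place of $L$. Both sets have volume $\la\rho^{n+2}$. All planks with $z\in Z$ lie in $\cD=\{|A|+|b|+|c|\le CL\}$. With $c'=\lambda(q(x)-y)$ and $b'=(\nabla q(x)-v)/\rho$, we have
\[
S\varphi_z(q)=\iint\psi(X)\beta(t)e^{itX^\top AX/2}e^{it(c'+b'\cdot X)}dX\,dt.
\]
Integration by parts in the variables $(t,tX)$ and the decay of $w$ give
\begin{equation}\label{eq:decay}
|wS\varphi_z|\lesssim_N(1+|A|+|b'|+|c'|)^{-N}.
\end{equation}
So for $z\in Z$, the function $wS\varphi_z$ is negligible outside $T(z)$.

{\bf Cubes:} Fix a cube $Q_0\subset\R^n$ with integer vertices that contains the $x$-projection of $Z$. Let $\ell$ be the dyadic number in $[L\rho,2L\rho)$. A \emph{cube} $I$ will mean a dyadic subcube of $Q_0$ with side $s_I\in[\ell,1]$. Its center is $x_I$, and $Y_I=\{z\in Y:x\in I\}$. A \emph{cell} $\kappa$ is a cube of side $\ell$. Each cube defines a norm on $\cQ$,
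\[
\|q\|_I=\max_{i,j}\big\{|q(x_I)|,\ s_I|\partial_iq(x_I)|,\ s_I^2|A_{ij}|\big\}.
\]
By \eqref{eq:decay}, $\rho^{-2n-2}\int_{x\in\kappa}|wS\varphi_z(q)|\,dz\la1$ for every $q$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:point}
|u_{Y_\kappa}|^2\la\rho^{-n-2}\int_{Y_\kappa}\mathbf 1_{T(z)}\,dm(z)+\text{a negligible function}.
\end{equation}
Frequencies of functions on $\cQ$ are linear functionals $\Xi$ on $\cQ$. By the definitions of $S$ and $\varphi_z$, every frequency of $u_{Y_\kappa}$ has the form
\begin{equation}\label{eq:spec}
\Xi(q)=\tau q(x)+\Xi_w(A),\qquad\lambda/8\le\tau\le8\lambda,\quad\dist(x,\kappa)\le\rho,\quad|\Xi_w(A)|\lesssim|A|.
\end{equation}

{\bf Balls:} For $r\ge\rho$, put
\[
B(z_0,r)=\{z:\ |x-x_0|\le r,\ |v-v_0|\le r,\ |y-y_0-v_0\cdot(x-x_0)|\le r^2\}.
\]
If $z\in B(z_0,r)$, then $z_0\in B(z,2r)$ and $B(z,r)\subset B(z_0,2r)$. Taylor's formula gives two more facts.
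\begin{itemize}
\item[(G1)] Let $q\in T(z)$, $q'\in T(z')$ and $|x-x'|\lesssim r$. If $q-q'$ is $O(r^2)$ at $x'$ and its gradient is $O(r)$ there, then $z'\in B(z,CLr)$.
\item[(G2)] If $z\in B(z_0,r)$ and $q\in T(z)$, then $|\nabla q(x_0)-v_0|\lesssim Lr$ and $|q(x_0)-y_0|\lesssim Lr^2$. So all these planks are covered by $O((r/\rho)^{n+2})$ planks of the form $T(x_0,v',y')$.
\end{itemize}

The \emph{cost} of a finite family of balls is $\sum_ir_i^{n+2}$. The quantity that governs the proof is
\[
\cN=\max\Big\{1,\ \sup_{H>0}\frac{K(H)}H\Big\},\qquad
K(H)=\min\Big\{H^2\sum_ir_i^{n+2}+m\Big(Z\setminus\bigcup_iB(z_i,r_i)\Big)\Big\},
\]
where the minimum is over finite, possibly empty, families with all $r_i\ge\rho$. It is attained by compactness, because only boundedly many balls of bounded radius that meet $Z$ need be considered, and $m$ is absolutely continuous. Since $K(H)\le\min\{CH^2,m(Z)\}$, we have $\cN\lesssim\lambda^C$.

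Call $Y$ \emph{$H$-spread} if $m(Y\cap B(z,r))\le H^2r^{n+2}$ for all $z$ and all $r\ge\rho$. Let $E(H)$ be the union of a minimizing family. Adding a ball cannot improve the minimum, so
\begin{equation}\label{eq:opt}
Z\setminus E(H)\text{ is $H$-spread},\qquad m(Z\setminus E(H))\le\cN H,\qquad\text{the cost is at most }\cN/H.
\end{equation}

\begin{lemma}\label{lem:levels}
Let $H_j=2^j\cN$. There is a partition of $Z$ into sets $Z_j$, $1\le j\lesssim\log\lambda$, such that $Z_j$ is $H_j$-spread, $m(Z_j)\le\cN H_j$, and $Z_j$ is covered by balls of cost $\lesssim2^{-j}$.
\end{lemma}
\begin{proof}
Let $E_0$ be a ball of bounded radius that contains $Z$, and let $E_j=E(H_j)$ for $j\ge1$. By \eqref{eq:opt}, $E_j$ is empty once $2^{-j}<\rho^{n+2}$. Take $Z_j=(Z\cap E_0\cap\dots\cap E_{j-1})\setminus E_j$.
\end{proof}

\subsection*{B. An $L^4$ estimate}

The second half of the next proof adapts the proof of Lemma 1.4 in \cite{gwz} to $n$ variables.

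\begin{lemma}\label{lem:L4}
Let $Y\subset Z$ be $H$-spread, and put $F=\sum_\kappa|u_{Y_\kappa}|^2$. Then
\[
\|u_Y\|_4^4+\|F\|_2^2\la H^2m(Y)+\negl.
\]
\end{lemma}
\begin{proof}
{\bf Reduction to $F$.} Lemma~\ref{lem:gwz} extends to $\ell^2$-valued functions: apply it to a sum of the components with random signs and average the fourth powers. Freeze all coordinates of $q$ except $(c,b_i,A_{ii})$. By \eqref{eq:spec}, the frequencies in these three variables are $(\tau,\tau x_i,\tau x_i^2/2+O(1))$. After a dilation by $\lambda$, the lemma applies with $R=\ell^{-2}\le\lambda$, and it separates the cells according to their $i$th coordinate. We do this for $i=1,\dots,n$ in turn, each time integrating over the frozen variables. The result is $\|u_Y\|_4^4\la\|F\|_2^2$.

{\bf Overlap of the spectra.} By \eqref{eq:spec}, each frequency of $|u_{Y_\kappa}|^2$ satisfies $|\Xi(q)|\lesssim\lambda\|q\|_\kappa$. Fix $\Xi$, and call $\kappa$ \emph{active} if $\Xi$ is such a frequency. Define the moments
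\[
M_0=\Xi(1),\qquad M_1(x)=\Xi(\cdot-x),\qquad M_2(x)=\Xi\big((\cdot-x)(\cdot-x)^\top\big).
\]
For active $\kappa$ we have $|M_0|\lesssim\lambda$, $|M_1(x_\kappa)|\lesssim\lambda\ell$ and $|M_2(x_\kappa)|\lesssim L^2$. Let $x_0$ be the center of one active cell. Put $M_1=M_1(x_0)$ and $\gamma=1+|M_1|+|M_0|^{1/2}$, so that $\gamma\lesssim L^2/\ell$. With $e=x_\kappa-x_0$, the matrix $M_2(x_\kappa)-M_2(x_0)$ is the symmetric part of $e(M_0e-2M_1)^\top$. Hence every active cell satisfies
\[
|e|\,|M_0e-2M_1|\lesssim L^2.
\]
If $M_0\ne0$, let $D$ be the distance from $e$ to the set $\{0,2M_1/M_0\}$. The distance from $e$ to the farther of these two points is at least $\max\{D,|M_1|/|M_0|\}$. So $|M_0|D^2+|M_1|D\lesssim L^2$. Since also $D\lesssim1$, we get $D\lesssim L^2/\gamma$. If $M_0=0$, the same bound holds with $D=|e|$. In both cases
\[
|M_1(x_\kappa)|=|M_1-M_0e|\le|M_1|+|M_0|D\lesssim L^2\gamma.
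\]
Take a dyadic $s\in[\ell,1]$ comparable to $\max\{\ell,1/\gamma\}$, so that $\gamma s\lesssim L^2$. The active cells lie in $\la1$ cubes $I$ of side $s$. Expanding $q$ at the center of an active cell in $I$ shows that
\begin{equation}\label{eq:env}
|\Xi(q)|\le CL^4s_I^{-2}\|q\|_I\quad\text{for all }q.
\end{equation}

For every cube $I$, let $F_I=\sum_{\kappa\subset I}|u_{Y_\kappa}|^2$. Let $k_I$ be an $L^1$-normalized Schwartz bump, adapted to $\{\|q\|_I\le L^{-4}s_I^2\}$, whose Fourier transform equals one on the set \eqref{eq:env}. We have shown that $|\hat F|^2\la\sum_I|\hat F_I\hat k_I|^2$. Hence
\[
\|F\|_2^2\la\sum_I\|F_I*k_I\|_\infty\|F_I\|_1.
\]

{\bf Use of the spreading.} Let $U$ be a translate of $\{\|q\|_I\le s_I^2\}$, so that $|U|\asymp s_I^{n+2}$. By (G1), all $z\in Y_I$ whose planks meet $U$ lie in one ball of radius $CLs_I$. Then \eqref{eq:point} gives $\int_UF_I\la H^2s_I^{n+2}+\negl$, and so $\|F_I*k_I\|_\infty\la H^2+\negl$. Finally, $\sum_I\|F_I\|_1\lesssim m(Y)\log\lambda$ by \eqref{eq:uY}.
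\end{proof}

\subsection*{C. Test functions}

The classical way to bound an $L^1$ norm from below is to compare $L^2$ and $L^4$ norms. This works for a single level $Z_j$, but different levels could cancel each other. To exclude that, we need a modification of $u_Y$ that is not too large on a prescribed collection of planks. We use one cutoff for each cube. Each cutoff is fine enough to remove concentrations of planks, and coarse enough to keep different cells orthogonal.

\begin{lemma}\label{lem:cut}
Let $\Delta>0$, and let $\omega$ be a finite positive combination of point masses at phase points with $x\in Q_0$. There are functions $\chi_I:\cQ\to[0,1]$ whose frequencies satisfy
\begin{equation}\label{eq:chispec}
|\Xi(q)|\le\|q\|_I/(s_I\rho),
\end{equation}
and which have the following properties, where $\chi^\kappa=\prod_{I\supseteq\kappa}\chi_I$.
\begin{itemize}
\item[(a)] $\sum_I\int(1-\chi_I)\la\rho^{n+2}\|\omega\|/\Delta$.
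\item[(b)] For every $Y\subset Z$, the function $G=\sum_\kappa\chi^\kappa u_{Y_\kappa}$ satisfies
\[
\int\!\!\int_{T(z)}|G|^2dq\,d\omega(z)\la\Delta\,m(Y)+\|\omega\|\cdot\negl.
\]
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Construction.} For $x\in Q_0$, consider the cubes that are cells or satisfy $\dist(x,I)\ge s_I$, and let $\cI(x)$ be the maximal ones. They partition $Q_0$ and satisfy $\dist(x,I)\lesssim s_I$, so there are $O(\log\lambda)$ of them. Let $\omega_I$ be the restriction of $\omega$ to $\{z:I\in\cI(x)\}$. Then $\sum_I\|\omega_I\|\la\|\omega\|$.

Fix $I$, write $s=s_I$, and partition $\cQ$ into \emph{tiles} $\Pi$, which are translates of $\{\|q\|_I\le s\rho/2\}$. We need two facts.
\begin{itemize}
\item[(T1)] If $\dist(x,I)\lesssim s$, the tiles that meet $T^+(z)$ have total volume $\la s\rho^{n+1}$.
\item[(T2)] If $I\in\cI(x)$ and $x'\in I$, then $|\Pi\cap T^+(z)\cap T(z')|\la(\rho/s)^2|\Pi|$.
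\end{itemize}
For (T1), note that $q(x)$, $\nabla q(x)$ and $A$ vary on a tile by $O(s\rho)$, $O(\rho)$ and $O(1)$ respectively. Fact (T2) is trivial when $I$ is a cell. Otherwise $|x-x'|\asymp s$, so $q(x)$ and $q(x')$ are uniformly independent linear forms in the coordinates that define $\|q\|_I$. In these coordinates $\Pi$ is a cube of side $s\rho$, and each form is confined to an interval of length $\la\rho^2$. This proves (T2).

Call $\Pi$ \emph{bad} if
\[
\omega_I\{z:T^+(z)\cap\Pi\ne\emptyset\}>\Delta s/\rho,
\]
and let $\mathcal B_I$ be the union of the bad tiles. By (T1), $|\mathcal B_I|\la\rho^{n+2}\|\omega_I\|/\Delta$. The $Ls\rho$-neighborhood $\mathcal B_I^+$ of $\mathcal B_I$ in the norm $\|\cdot\|_I$ obeys the same bound. Choose a Schwartz probability density $k'_I$, adapted to the tile at the origin, with frequencies satisfying \eqref{eq:chispec}. Set
\[
\chi_I=1-k'_I*\mathbf 1_{\mathcal B_I^+}.
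\]
Then (a) holds, and $\sup_{\mathcal B_I}\chi_I$ is negligible. For $x'\in I$, summing (T2) over the good tiles that meet $T(z')$ and using (T1) gives
\begin{equation}\label{eq:good}
\int\big|(T^+(z)\cap T(z'))\setminus\mathcal B_I\big|\,d\omega_I(z)\la\frac{\Delta s}\rho\Big(\frac\rho s\Big)^2s\rho^{n+1}=\Delta\rho^{n+2}.
\end{equation}

{\bf Orthogonality on a plank.} Fix $z_0$ in the support of $\omega$, and split $G$ according to the cubes $I\in\cI(x_0)$. The cutoffs of the cubes strictly containing $I$ are a common factor, of size at most one. Therefore
\[
|G|^2\la\sum_{I\in\cI(x_0)}\Big|\sum_{\kappa\subset I}G_{I,\kappa}\Big|^2,\qquad G_{I,\kappa}=u_{Y_\kappa}\prod_{\kappa\subseteq J\subseteq I}\chi_J.
\]
Let $\vartheta$ be a fixed Schwartz function with compact spectrum, evaluated at
\[
\big((\nabla q(x_0)-v_0)/(L\rho),\ (q(x_0)-y_0)/(L\rho^2)\big),
\]
and chosen so that $|\vartheta|\ge1$ on $T(z_0)$. Its frequencies satisfy $|\Xi(q)|\lesssim\lambda|q(x_0)|+|\nabla q(x_0)|/\rho$.

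We claim that $\vartheta G_{I,\kappa}$ and $\vartheta G_{I,\kappa'}$ have disjoint spectra unless the cells are adjacent or equal. We may assume that $I$ is not a cell. Suppose that there is a common frequency, and let $(\tau,x)$ and $(\tau',x')$ be the corresponding parameters in \eqref{eq:spec}. Put $D=|x'-x|$. Let $e$ and $e_0$ be unit vectors in the directions of $x'-x$ and $x'-x_0$. We evaluate both expressions for the common frequency at
\[
q_*=\big(e_0\cdot(\cdot-x_0)\big)\big(e\cdot(\cdot-x)\big).
\]
This polynomial vanishes at $x$ and $x_0$ and has bounded Hessian. Also $q_*(x')\gtrsim sD$ and $|\nabla q_*(x_0)|\lesssim s$. For cubes $J\subseteq I$ that contain $\kappa$ or $\kappa'$, we have $\|q_*\|_J\lesssim s(s_J+D)$. Summing \eqref{eq:chispec} over these $J$ gives
\[
\lambda sD\lesssim1+\frac s\rho+\sum_J\frac{s(s_J+D)}{s_J\rho}\lesssim\frac{s\log\lambda}\rho+\frac{\lambda sD}L.
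\]
Thus $D\lesssim\rho\log\lambda$, and $\dist(\kappa,\kappa')<\ell$. The claim follows.

By the claim, the bound $|G_{I,\kappa}|\le\chi_I|u_{Y_\kappa}|$, and the decay of $\vartheta$ and $w$,
\[
\int_{T(z_0)}|G|^2\la\sum_{I\in\cI(x_0)}\sum_{\kappa\subset I}\int|\vartheta G_{I,\kappa}|^2
\lesssim\sum_{I\in\cI(x_0)}\sum_{\kappa\subset I}\int_{T^+(z_0)\setminus\mathcal B_I}|u_{Y_\kappa}|^2+\negl.
\]
Integrate against $\omega$ and apply \eqref{eq:point} and \eqref{eq:good}. The main term is $\la\sum_I\Delta m(Y_I)\la\Delta m(Y)$, which proves (b).
\end{proof}

\subsection*{D. The $L^1$ lower bound}

\begin{proposition}\label{prop:key}
Under \eqref{eq:h}, $\ \cN\la1+\int_\cD|Sh|\,dq$.
\end{proposition}
\begin{proof}
We may assume that $\cN>1$.

{\bf Step 1: planks that carry the levels.} Take the sets $Z_j$ of Lemma~\ref{lem:levels}. After enlarging the covering balls by a constant factor, we may center them in $Z$. By (G2), the union of the planks of $Z_j$ lies in a set $\Omega_j=\bigcup_{z\in\mathcal T_j}T(z)$, where $\#\mathcal T_j\lesssim2^{-j}\rho^{-n-2}$ and all points of $\mathcal T_j$ have $x\in Q_0$. So $u_{Z_j}$ is negligible outside $\Omega_j$. Put
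\[
\omega=\sum_jH_j\sum_{z\in\mathcal T_j}\delta_z,\qquad\text{so that}\qquad\rho^{n+2}\|\omega\|\la\cN.
\]

{\bf Step 2: the dominant level.} Choose $H_*$ with $K(H_*)\ge\cN H_*/2$. Then $1\lesssim H_*\lesssim\lambda^C$. Put $M=4L^{3(n+2)}H_*$ and $E=E(M)$. Let $E^+$ be obtained from $E$ by multiplying all radii by $L^3$, and let $Y=Z\setminus E^+$. By \eqref{eq:opt}, the enlarged balls have cost at most $\cN/(4H_*)$. Using them as a competitor for $K(H_*)$ gives $m(Y)\ge\cN H_*/4$. Hence $Y$ is $M$-spread, and
\begin{equation}\label{eq:mass}
\cN M\la m(Y)\le m(Z\setminus E)\le\cN M.
\end{equation}
Apply Lemma~\ref{lem:cut} to $\omega$ and $Y$ with $\Delta=\Gamma M$, where $\Gamma\ge1$ will be chosen shortly. Let $G$ be the resulting function.

{\bf Step 3: $G$ correlates with $u$.} We have
\[
\langle u,u_Y-G\rangle=\sum_{\kappa,\kappa'}\big\langle u_{Z_{\kappa'}},(1-\chi^\kappa)u_{Y_\kappa}\big\rangle+\negl.
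\]
Only adjacent or equal cells contribute. To see this, evaluate a common frequency at $q_*=e\cdot(\cdot-x)$, with $x,x',e$ as in the previous proof. Since $\|q_*\|_I\lesssim s_I$ for $I\supseteq\kappa$, we get $\lambda|x-x'|\lesssim\rho^{-1}\log\lambda$, and so $\dist(\kappa,\kappa')<\ell$.

For such cells, the planks of $z'\in Z_{\kappa'}\cap E$ and of $z\in Y_\kappa$ are disjoint. Otherwise (G1) would give $z\in B(z',CL\ell)\subset E^+$. By \eqref{eq:decay}, we may therefore replace $Z_{\kappa'}$ by $Z_{\kappa'}\setminus E$ with a negligible error.

Now use $(1-\chi^\kappa)^2\le\sum_{I\supseteq\kappa}(1-\chi_I)$, the Cauchy--Schwarz inequality, \eqref{eq:uY} and \eqref{eq:mass}. With $F_I=\sum_{\kappa\subset I}|u_{Y_\kappa}|^2$,
\begin{align*}
|\langle u,u_Y-G\rangle|&\lesssim(\cN M)^{1/2}\Big(\sum_I\int(1-\chi_I)F_I\Big)^{1/2}+\negl\\
&\le(\cN M)^{1/2}\Big(\sum_I\int(1-\chi_I)\Big)^{1/4}\Big(\sum_I\|F_I\|_2^2\Big)^{1/4}+\negl.
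\end{align*}
The first sum is $\la\cN/(\Gamma M)$ by Lemma~\ref{lem:cut}(a). At each scale $\sum_IF_I^2\le F^2$, so the second sum is $\la\cN M^3$ by Lemma~\ref{lem:L4}. Consequently
\[
|\langle u,u_Y-G\rangle|\la\Gamma^{-1/4}\cN M+\negl.
\]
Recall that $\langle u,u_Y\rangle=m(Y)$. By \eqref{eq:mass}, we can fix $\Gamma\la1$ so that $|\langle u,G\rangle|\ge m(Y)/2$.

{\bf Step 4: H\"older's inequality.} By Lemma~\ref{lem:cut}(b) and Lemma~\ref{lem:L4},
\[
\|G\|_{L^2(\Omega_j)}^2\la\cN M^2/H_j,\qquad\|u_{Z_j}\|_4^4\la\cN H_j^3.
\]
The function $G$ is negligible outside $\cD$, and $|u|^{2/3}\le\sum_j|u_{Z_j}|^{2/3}+\negl$. H\"older's inequality with exponents $3$, $6$ and $2$ now gives
\begin{align*}
\cN M\la|\langle u,G\rangle|&\le\sum_j\|u\|_{L^1(\cD)}^{1/3}\|u_{Z_j}\|_4^{2/3}\|G\|_{L^2(\Omega_j)}+\negl\\
&\la\|u\|_{L^1(\cD)}^{1/3}\,\cN^{2/3}M+\negl.
\end{align*}
The powers of $H_j$ have cancelled, and there are $O(\log\lambda)$ levels. Since $\cN M\gtrsim1$, we conclude that $\cN\la\|u\|_{L^1(\cD)}\lesssim\int_\cD|Sh|$.
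\end{proof}

\subsection*{E. Upper bounds for smooth slices}

Let $\cF$ satisfy Conditions~\ref{c1} and \ref{c2}. Fix $\chi$ as in Lemma~\ref{lem:hor}, equal to one on $\cX$, such that both conditions hold near its support. By modifying $f_\theta$ away from that support, we may assume that it is smooth on $\R^d$, and bounded together with each of its derivatives. Fix $t_0>\sup|f_\theta|$. For a function or finite measure $g$, put
\[
Rg(\theta,t)=\int_{\{f_\theta\le t\}}\chi g,\qquad\|g\|_\cF=\int\!\!\int_{-t_0}^{t_0}|Rg|\,dt\,d\pi.
\]
Then $\|\mu-\nu\|_\cF=\zeta_\cF(\mu,\nu)$ and $\|g\|_\cF\lesssim\|g\|_1$. For $|t|\le t_0$, the indicator of $\{f_\theta\le t\}$ equals $\mathbf 1_{[0,2t_0]}(t-f_\theta)$. The Fourier transform of $\mathbf 1_{[0,2t_0]}$ is $O((1+|\tau|)^{-1})$. So Plancherel's theorem in $t$ and Lemma~\ref{lem:hor} give
\begin{equation}\label{eq:L2}
\int\!\!\int_{-t_0}^{t_0}|Rg|^2dt\,d\pi\lesssim\Big(\frac L\lambda\Big)^{d+1}\|g\|_2^2+\sup_{\theta,\,|\tau|\le\lambda/L}\Big|\int e^{i\tau f_\theta}\chi g\Big|^2.
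\end{equation}

\begin{lemma}\label{lem:upper}
Under \eqref{eq:h}, $\ \|h\|_1\la\cN$ and $\|h\|_\cF\la\lambda^{-(d+1)/2}\cN$.
\end{lemma}
\begin{proof}
It suffices to treat each $h_{Z_j}$, for which $\|h_{Z_j}\|_2\lesssim2^{j/2}\cN$. The packets indexed by a ball of radius $r$ are negligible outside a plate of width $O(r)$ and thickness $O(Lr^2)$. Thus $h_{Z_j}$ is negligible outside a set of volume $\la2^{-j}$. The Cauchy--Schwarz inequality gives the first bound.

For $g=h_{Z_j}$, the last term of \eqref{eq:L2} is negligible, by integration by parts in $y$, since $g$ has spectrum in $\{k_y\ge\lambda/8\}$. The second bound will follow from the Cauchy--Schwarz inequality once we show that $Rh_{Z_j}$ is negligible outside a set of $(\theta,t)$ of measure $\la2^{-j}$.

Write $f=f_\theta$, and let $\nabla^zf=\nabla_xf(x,y)+v\,\partial_yf(x,y)$ be its gradient along the packet $z\in Z$. We claim that $R\varphi_z(\theta,t)$ is negligible unless
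\begin{equation}\label{eq:tangent}
|\nabla^zf|\le L\rho\qquad\text{and}\qquad|f(x,y)-t|\le L^2\rho^2.
\end{equation}
Use the coordinates $X=(x'-x)/\rho$ and $X_d=(y'-y-v\cdot(x'-x))/\rho$. In them $\varphi_z=\psi(X)\eta(X_d/\rho)$. Put $\alpha=|\nabla^zf|\lesssim1$.

Suppose first that $\alpha>L\rho$. We insert a smooth cutoff to $|X_d|\le1$ at negligible cost. Then $\chi\varphi_z$ is a superposition of the waves $e^{isX_d/\rho}$, $1/8\le s\le8$, with amplitudes bounded in every $C^N$. Let $\partial_e$ be the derivative in $X$ in the direction of $\nabla^zf$. On the support of the amplitudes, $\partial_ef\asymp\alpha\rho$ and $\partial_{X_d}f=O(\rho)$, and all higher derivatives of $f$ are $O(\rho^2)$. The vector field
\[
\partial_{X_d}-\frac{\partial_{X_d}f}{\partial_ef}\,\partial_e
\]
therefore has coefficients that are $O(1/\alpha)$ in every $C^N$. It annihilates $f$, and hence the indicator of $\{f\le t\}$. It multiplies each wave by $is/\rho$. Each integration by parts with this field gains a factor $O(\rho/\alpha)=O(1/L)$, so $R\varphi_z$ is negligible.

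Suppose next that $\alpha\le L\rho$ and $|f(x,y)-t|>L^2\rho^2$. The packet is negligible outside $\{|X|\le1,\ |X_d|\le L\rho\}$. On this set $f$ varies by $O(L\rho^2)$, so the indicator is constant there. Since $\int\chi\varphi_z$ is negligible, the claim follows.

Now fix a ball of radius $r$ in the cover of $Z_j$. Only packets with $(x,y)$ close to the support of $\chi$ matter. Let $z_1\in Z$ be one such point of the ball. If \eqref{eq:tangent} holds for some $z\in Z$ in the ball, Taylor's formula gives
\[
|\nabla^{z_1}f_\theta|\la r,\qquad|f_\theta(x_1,y_1)-t|\la r^2.
\]
By Condition~\ref{c2}, the map $\theta\mapsto\nabla^{z_1}f_\theta\in\R^n$ is a submersion, uniformly in $z_1$. By Condition~\ref{c1}, the displayed set of $(\theta,t)$ thus has measure $\la r^{n+2}$. Summing over the cover finishes the proof.
\end{proof}

The constants in Lemma~\ref{lem:upper} are uniform when $f_\theta$ and $\chi$ are composed with a diffeomorphism from a compact family, because the derivative and rank bounds are then uniform.

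\subsection*{F. Proof of Theorems \ref{thm:main} and \ref{thm:holder}}

Put $\delta=\zeta_V(\mu,\nu)$, $W(f)=W_1(f_\#\mu,f_\#\nu)$ and $N_0=\dim V+2$. By homogeneity, $\int_VW(f)(1+|f|)^{-N_0}df\lesssim\delta$. Let $V'$ be a subspace of $V$. Every fixed ball of $V$ contains an $f_0$ such that
\begin{equation}\label{eq:fubini}
\int_{V'}W(f_0+f')(1+|f'|)^{-N_0}df'\lesssim\delta.
\end{equation}
Indeed, the average of the left side over $f_0$ in the ball is $\lesssim\delta$, by the substitution $f=f_0+f'$. Fix a smooth cutoff $\chi_0$ that equals one on the unit ball and is supported in the ball of radius $2$.

{\bf A crude bound.} Apply \eqref{eq:fubini} with $V'$ the space of linear functions. For smooth $g$, Fourier inversion of $\chi_0ge^{-if_0}$ writes $g$ on $\cX$ as a superposition of the functions $e^{i(f_0+f')}$, $f'\in V'$. The coefficients are $O(\|g\|_{C^{N_0}}(1+|f'|)^{-N_0})$. Since $|\int e^{if}d(\mu-\nu)|\le W(f)$, we get
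\begin{equation}\label{eq:crude}
\Big|\int g\,d(\mu-\nu)\Big|\lesssim\delta\|g\|_{C^{N_0}}.
\end{equation}
If $\delta=0$, then $\mu=\nu$. Otherwise set $\sigma=(\mu-\nu)/\delta$.

{\bf Frequency pieces.} Take a smooth compactly supported $p_0$ on $\R^d$ that equals one near the origin. Split $p_0(k)-p_0(2k)$ into finitely many smooth pieces $p_1$ with small supports. For one such piece, let $P_\lambda$ be the Fourier multiplier with symbol $p_1(k/\lambda)$. We will show that, for all $\lambda\ge1$,
\begin{equation}\label{eq:pieces}
\|P_\lambda\sigma\|_1\la\lambda^{(d+1)/2},\qquad\|P_\lambda\sigma\|_\cF\la1.
\end{equation}
For bounded $\lambda$ this follows from \eqref{eq:crude}, and so does the corresponding bound for the symbol $p_0$. Let $\lambda$ be large. After a signed permutation of the coordinates and a change of $\lambda$ by a constant factor, $p_1$ is supported in $\{1/2\le k_y\le2\}$. Let $P'_\lambda$ be a second multiplier of the same form. We take its symbol equal to one near the support of $p_1$, with compact support in $\{1/4\le k_y\le4\}$.

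Apply \eqref{eq:fubini} with $V'=\{q\in\cQ:c=0\}$ and with a small ball around the coordinate function $y$. The map
\[
\Psi(x,y)=\big(x,\ y+\chi_0(x,y)(f_0(x,y)-y)\big)
\]
is a diffeomorphism. It is $C^1$-close to the identity and ranges over a compact family. Put $\sigma'=\Psi_\#\sigma$ and $h=P'_\lambda\sigma'$. By \eqref{eq:crude}, $h$ satisfies \eqref{eq:h}. Since $\sigma'\{y\le q(x)\}=\sigma\{f_0\le q\}$, estimate \eqref{eq:fubini} becomes
\begin{equation}\label{eq:graphs}
\int_\cQ\big|\sigma'\{y\le q(x)\}\big|\,(1+|A|+|b|)^{-N_0}dq\lesssim1.
\end{equation}
If $K'_\lambda$ is the convolution kernel of $P'_\lambda$, then
\[
Sh(q)=\rho^{-n}\int_{\{y\le q(x)\}}\partial_yh=\rho^{-n}\int\partial_yK'_\lambda(e)\,\sigma'\{y\le q(x+e_x)-e_y\}\,de.
\]
The map $q\mapsto q(\cdot+e_x)-e_y$ preserves volume and sends $\cD$ into $\{|A|+|b|\lesssim L(1+|e|)\}$. Also $\int|\partial_yK'_\lambda(e)|(1+|e|)^{N_0}de\lesssim\lambda$. So \eqref{eq:graphs} gives $\int_\cD|Sh|\la\rho^{-n}\lambda=\lambda^{(d+1)/2}$. By Proposition~\ref{prop:key},
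\begin{equation}\label{eq:N}
\cN\la\lambda^{(d+1)/2}.
\end{equation}

Next, $P_\lambda\sigma-P_\lambda\Psi^{-1}_\#h$ is negligible. Its value at a point $\mathbf x$ is the pairing of $\sigma'$ with $(1-P'_\lambda)^\top K_\lambda(\mathbf x-\Psi^{-1}(\cdot))$, where $K_\lambda$ is the kernel of $P_\lambda$. Because $D\Psi$ is close to the identity, it keeps the support of $p_1$ at a positive distance from the set where the symbol of $P'_1$ differs from one. By nonstationary phase, this test function is negligible in $C^{N_0}$. For $|\mathbf x|\ge3$ we also get rapid decay in $\mathbf x$, since $\Psi$ is the identity outside the ball of radius $2$ and $(1-P'_\lambda)^\top$ annihilates $K_\lambda(\mathbf x-\cdot)$. Now apply \eqref{eq:crude}.

The kernel $K_\lambda$ is bounded in $L^1$ and negligible outside the unit ball. Therefore
\[
\|P_\lambda\sigma\|_1\lesssim1+\|h\|_1,\qquad\|P_\lambda\sigma\|_\cF\lesssim1+\sup_{|e|\le1}\|(\Psi^{-1}+e)_\#h\|_\cF.
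\]
The last seminorm is that of $h$ for the slices $f_\theta\circ(\Psi^{-1}+e)$ and the cutoff $\chi\circ(\Psi^{-1}+e)$. Lemma~\ref{lem:upper} and \eqref{eq:N} now prove \eqref{eq:pieces}.

{\bf Conclusion for Theorem~\ref{thm:main}.} Translating a point mass by $e$ changes it by $O(|e|)$ in $\|\cdot\|_\cF$. Hence applying the multiplier $p_0(k/\Lambda)$ changes $\mu-\nu$ by $O(1/\Lambda)$ in this seminorm. Summing \eqref{eq:pieces} over the pieces and over dyadic $\lambda\le\Lambda$, for dyadic $\Lambda\ge1$, gives
\[
\zeta_\cF(\mu,\nu)\lesssim\delta\Lambda^{C\epsilon}+\Lambda^{-1}.
\]
Since $\delta\lesssim1$, we can take $\Lambda\asymp1/\delta$. The number $\epsilon$ is arbitrary and $C$ does not depend on it, so the theorem follows.

{\bf Conclusion for Theorem~\ref{thm:holder}.} The part of $g\in C^s$ at frequency $\lambda$ is $O(\lambda^{-s}\|g\|_{C^s})$ in the supremum norm. Hence
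\[
\Big|\int g\,P_\lambda\sigma\Big|\la\lambda^{(d+1)/2-s}\|g\|_{C^s}.
\]
For small $\epsilon$ this is summable over dyadic $\lambda$, which proves \eqref{eq:ipm}.

Let $\phi$ be a smooth probability density supported in the unit ball, and put $\phi_j=2^{jd}\phi(2^j\cdot)$. Theorem 1.3 in \cite{zighem} states that probability measures on the unit ball satisfy
\[
W_p(\mu,\nu)^p\le\frac{10^p}2\sum_{j\ge0}2^{-pj}\|(\mu-\nu)*\phi_j\|_1.
\]
Choose $s$ with $(d+1)/2<s<1/\alpha$. By \eqref{eq:ipm}, duality and $p\alpha\le1$,
\[
\|(\mu-\nu)*\phi_j\|_1\lesssim\min\{1,2^{js}\delta\}\le(2^{js}\delta)^{p\alpha}.
\]
The sum is then $O(\delta^{p\alpha})$, because $s\alpha<1$. \qed

\subsection*{G. Proof of Theorem \ref{thm:barrier}}

Let $\mu$ be uniform on a cube in $\cX$, and divide this cube into $\lambda^d$ equal subcubes $Q$. Let $g_Q$ equal $1/2$ on one half of $Q$, equal $-1/2$ on the other half, and vanish elsewhere. For signs $s_Q$, put $d\nu=(1+\sum_Qs_Qg_Q)d\mu$. On each half-cube, take the distance to its boundary, multiplied by the sign of $s_Qg_Q$. This defines a $1$-Lipschitz function, which shows that $W_1(\mu,\nu)\gtrsim1/\lambda$ for all signs.

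Fix a $1$-Lipschitz $f$, and put $c_Q(t)=\int_{\{f\le t\}}g_Q\,d\mu$. Then $|c_Q|\le\lambda^{-d}$, and all the $c_Q$ vanish outside one interval of length at most $2$. For smooth $\phi$, the $L^1$ Poincar\'e inequality on $Q$ gives
\[
\Big|\int\phi'c_Q\,dt\Big|=\Big|\int\phi(f)g_Q\,d\mu\Big|\lesssim\lambda^{-1}\int_Q|\phi'(f)|\,d\mu.
\]
So $|c_Q|\,dt\lesssim\lambda^{-1}f_\#(\mu|_Q)$ as measures. Summing gives $\sum_Q|c_Q|\lesssim\varrho/\lambda$, where $\varrho$ is the density of the absolutely continuous part of $f_\#\mu$. In the Hilbert space $\mathcal H=L^2(dt/\varrho)$, we thus have $\sum_Q\|c_Q\|_{\mathcal H}^2\lesssim\lambda^{-d-1}$.

Peyre's inequality \cite{peyre} states that $W_2(\mu_1,\mu_2)\le2\sup\{\int\phi\,d(\mu_2-\mu_1):\int|\phi'|^2d\mu_1\le1\}$. It yields
\[
W_2(f_\#\mu,f_\#\nu)\le2\Big\|\sum_Qs_Qc_Q\Big\|_{\mathcal H}.
\]
Now choose the signs independently and uniformly. Hoeffding's inequality in Hilbert space \cite{pinelis} bounds the probability that the last norm exceeds $t(\sum_Q\|c_Q\|^2_{\mathcal H})^{1/2}$ by $2e^{-t^2/2}$. Hence, uniformly in $f$,
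\[
\mathbb P\big(W_2(f_\#\mu,f_\#\nu)>Ct\lambda^{-(d+1)/2}\big)\le2e^{-t^2/2}.
\]
Taking $r$th moments and integrating over $\theta$ proves the first assertion. For the second, use a union bound over a $\lambda^{-d}$-net of $\cF$, with $t=C\sqrt{\log\lambda}$. This suffices because $f\mapsto W_2(f_\#\mu,f_\#\nu)$ is $2$-Lipschitz in the supremum norm. \qed

\subsection*{H. Proof of Proposition \ref{prop:hom}}

We use a phase that is constant on rays, as Zighem \cite{zighem} does for linear slices. Let $\chi$ be a smooth probability density supported in the interior of $\cX$ and away from $\{y=0\}$. Put $g=\cos(\lambda x_1/y)$ on its support and $g=0$ elsewhere. The mean $\bar g=\int\chi g$ is negligible. Let $\mu$ and $\nu$ have densities $\chi$ and $\chi(1+(g-\bar g)/2)$. Testing against $\chi g/\lambda$ shows that $W_1(\mu,\nu)\gtrsim1/\lambda$.

The slices in the unit ball of $U$ satisfy Conditions~\ref{c1} and \ref{c2} near the support of $\chi$. So \eqref{eq:L2} applies, and its last term is negligible by nonstationary phase. Thus $\|Rg\|_{L^2(dt\,d\pi)}\la\lambda^{-(d+1)/2}$.

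If the degree is $m$, then $f_\theta=y^mP_\theta(X)$ for $X=x/y$ and a polynomial $P_\theta$. Integrating first in $y$ gives, for $t\ne0$,
\[
Rg(\theta,t)=\int\cos(\lambda X_1)\,\Phi_{\pm}\big(X,P_\theta(X)/t\big)\,dX,
\]
where the sign is that of $t$. The functions $\Phi_\pm$ have compact support in $X$ and bounded derivatives of every order, because $|y|$ is bounded above and below on the support of $\chi$. Each integration by parts in $X_1$ gains a factor $O(1/(\lambda|t|))$. So $Rg$ is negligible for $|t|\ge L/\lambda$. The Cauchy--Schwarz inequality on $\{|t|\le L/\lambda\}$ gives $\zeta_U(\mu,\nu)\la\lambda^{-(d+2)/2}$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ shows that $\alpha\le2/(d+2)$. \qed

\end{document}
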